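# TWO REDUNDANT DISSIMILARITIES DETERMINE THE ADDITIVE CONSTANT FOR GENERIC POINTS IN DIMENSION AT LEAST TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the additive constant problem of multidimensional scaling, the distances among $n\ge r+2$ points of $\mathbb R^r$ are known up to a common shift. We ask when a table with missing entries determines the shift, assuming that the points are generic and $r\ge2$. Let $s$ be the number of observed entries in excess of the rank of the rigidity matrix. We prove that for $s\ge2$ the constant is unique, even among complex solutions, and is a rational function of the data. For $s=1$ there is always a second complex solution, and for $s=0$ a continuum of real ones. In particular, any $rn-r(r+1)/2+2$ exact entries determine the constant, wherever they lie in the table. If their pattern is globally rigid, they also determine the points. In the plane we characterize all patterns that determine every generic configuration and its constant among real solutions. For $r\ge3$ the same question remains open for some patterns with exactly $rn-r(r+1)/2+1$ entries.

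**Key words.** additive constant problem, Euclidean distance matrix, missing values, global rigidity, equilibrium stress.

**AMS subject classifications.** 52C25, 91C15, 15A83, 14N05

## 1. Introduction

Multidimensional scaling (MDS) and its descendants, such as ISOMAP and Locally Linear Embedding (LLE), work from tables of distances. In practice such tables are often shifted and incomplete. Qi [20] gave a convex model for the additive constant problem (ACP), solved it by a Newton method, and applied it to LLE for data with missing values. Methods of this kind return a constant that makes the table Euclidean. The original aim of Torgerson [23] and of Messick and Abelson [19] was to find the true constant, for which the points lie in a space of low dimension. This paper asks when an incomplete table contains that information.

**1.1. ACP with complete and incomplete data.** Let $d_{ij}$ be the distances among $n$ points of a Euclidean space. By Schoenberg [21], both $(d_{ij})$ and $(d_{ij}^2)$ are negative semidefinite on vectors with zero sum. For $t>0$, the matrix with zero diagonal and off-diagonal entries $(d_{ij}+t)^2$ is therefore negative definite on those vectors, and it needs $n-1$ dimensions. Hence, for a complete table with $n\ge r+2$, at most one constant gives points in $\mathbb R^r$. It is the least constant that makes the table Euclidean, which Cailliez [5] computed as an eigenvalue.

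This argument uses every entry. When entries are missing, the least constant can be smaller than the true one (see (R1) below). Two different constants can also fit the data exactly in the correct dimension.

**1.2. Our results and relevant research.** Throughout, $r\ge2$ and $n\ge r+2$. Let $G$ be the graph on $\{1,\dots,n\}$ whose edge set $E\ne\emptyset$ consists of the observed pairs. For a configuration $X=(x_1,\dots,x_n)$ put

$$m(X):=\big((x_i-x_j)^T(x_i-x_j)\big)_{ij\in E},\qquad d(X):=\big(\|x_i-x_j\|\big)_{ij\in E}.$$

We also use $m$ for points of $\mathbb C^r$, without conjugation. The data are

$$\hat d=d(X)-c_*e,\tag{1}$$

where $e$ is the vector of ones, $c_*$ is any real number, and $X$ is a *generic* configuration in $\mathbb R^r$. This means that its coordinates are algebraically independent over $\mathbb Q$, which excludes only a set of measure zero.

A real number $c$ is *feasible* if $\hat d+ce=d(Y)$ for a configuration $Y$ in $\mathbb R^r$. A complex number $c$ is *algebraically feasible* if the entrywise square of $\hat d+ce$ equals $m(Y)$ for a configuration $Y$ in $\mathbb C^r$. Equivalently, the squared table has a complex completion whose doubly centered matrix has rank at most $r$.

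A *stress* of $X$ is a vector $\omega=(\omega_{ij})_{ij\in E}$ such that

$$\sum_{j:\,ij\in E}\omega_{ij}(x_i-x_j)=0\qquad(i=1,\dots,n).\tag{2}$$

Stresses are the linear relations among the rows of the Jacobian of $m$, known as the rigidity matrix. Let $\rho=\rho(G)$ be its rank at a generic configuration, and define

$$s=s(G):=|E|-\rho,\qquad N:=rn-\tfrac12r(r+1).$$

Thus $s$ counts the redundant observations, or equivalently the independent stresses. Since $\rho\le N$ [1], every graph has $s\ge|E|-N$.

**THEOREM 1.1.** *Let $r\ge2$, let $X$ be generic, and let $\hat d$ be given by (1).*

*(i) If $s=0$, every $c$ near $c_*$ is feasible.*

*(ii) If $s=1$, the number of algebraically feasible constants is finite and at least two.*

*(iii) If $s\ge2$, then $c_*$ is the only algebraically feasible constant. It is the value at $\hat d$ of a rational function that depends only on $G$ and $r$.*

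*In particular, (iii) applies whenever $|E|\ge N+2$.*

The graph $G$ is *globally rigid* in $\mathbb R^r$ if, for generic $X$, the equation $d(Y)=d(X)$ forces $Y$ to be congruent to $X$. We call $G$ *identifying* if, for every generic $X$, the real equation $d(Y)=d(X)+ce$ forces both $c=0$ and this congruence.

**THEOREM 1.2.** *Let $r\ge2$ and $n\ge r+2$.*

*(i) An identifying graph is globally rigid and has at least $N+1$ edges. A graph with at least $N+2$ edges is identifying if and only if it is globally rigid.*

*(ii) A graph with $N+1$ edges and a vertex of degree $r+1$ is identifying if and only if it is $K_{r+2}$.*

*(iii) For $r=2$, a graph is identifying if and only if either it is $K_4$, or it is 3-connected, remains rigid after deletion of any one edge, and has at least $2n-1$ edges.*

When the constant is known, generic global rigidity was characterized by Connelly [7] and by Gortler, Healy and Thurston [13], who also gave an efficient randomized test. The planar case is due to Hendrickson [15], Connelly [7], and Jackson and Jordán [16]. Theorem 1.2 carries this theory over to ACP.

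For unknown offsets, the closest results are those of Schulze, Serocold and Theran [22], with one constant for each class of edges, and of Cros, Amblard, Prieur and Da Rocha [9], with one clock bias for each point. They characterize local rigidity, which in our setting separates $s=0$ from $s\ge1$, and they do not give uniqueness. Boutin and Kemper [4] study uniqueness for one unknown point and known anchors. Batstone et al. [2] solve minimal complete bipartite instances of (1).

Geometrically, Theorem 1.1(iii) says that a certain variety of codimension $s$ is projected birationally along $e$. For a general direction this is classical, but exceptional directions can exist [6]. The difficulty is that $e$ is a prescribed and very special direction. Three remarks show what can go wrong.

**(R1)** The least constant can be wrong however large $s$ is. Let $G$ be bipartite, with its two sides strictly separated by a hyperplane. Suppose a nonzero functional $\omega$ supports, at $m(X)$, the convex cone of squared tables realizable in some dimension. Then $\omega$ is a stress whose weighted Laplacian is positive semidefinite. Summing (2) over one side shows that the convex hulls of the two sides meet, a contradiction. So $m(X)$ is an interior point of the cone, and some $c<c_*$ also makes the table Euclidean.

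**(R2)** The theorem fails for $r=1$. In the example of (R1), sliding one side along the line changes all observed distances equally.

**(R3)** The theorem fails if the constant is added to squared distances, as in [18, 20]. For $K_{6,7}$ in $\mathbb R^4$ we have $s=2$, and every generic stress has the form $\omega_{ij}=a_ib_j$ with $\sum a_i=\sum b_j=0$ [3]. Hence $e$ is tangent to the image of $m$ at all nearby points, and a continuum of constants fits.

**1.3. Method and organization of the paper.** Sect. 2 collects basic facts and proves parts (i) and (ii) of Theorem 1.1. Part (iii) splits into two cases. In Sect. 3, a second constant gives an algebraic curve two parallel axes of symmetry, which forces the curve to be a line. This suffices in the plane. Sect. 4 treats the remaining case. There we deform $X$ by complex linear maps until the second constant collides with the true one, and we show that no collision is possible. Sect. 5 proves Theorem 1.2 and gives consequences for outliers and noise. Sect. 6 concludes.

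## 2. Preliminaries and Some Basic Results on the Length Variety

We write $\langle a,b\rangle=\sum_f a_fb_f$ on $\mathbb C^E$, and $a\circ b$ for the entrywise product. Let $\pi$ be the projection onto $e^\perp$ along $e$.

A point of an irreducible variety defined over $\overline{\mathbb Q}$ is *generic* if it lies in no proper subvariety defined over $\overline{\mathbb Q}$. Equivalently, its coordinates have transcendence degree equal to the dimension. A constructible property defined over $\overline{\mathbb Q}$ holds at all generic points if it holds at one.

**2.1. Squared and unsquared lengths.** Let $\mathcal M\subset\mathbb C^E$ be the Zariski closure of the image of $m$. It is an irreducible cone of dimension $\rho$. The *length variety* is

$$\mathcal D:=\{\ell\in\mathbb C^E:\ \ell\circ\ell\in\mathcal M\}.$$

For complete graphs it was studied in [12]. Let $S(Y)$ be the space of complex stresses of $Y$. We use three elementary facts.

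- For every invertible complex matrix $A$ we have $S(AY)=S(Y)$.
- If $\dim S(Y)=s$ and $m(Y)$ is a smooth point of $\mathcal M$, then $S(Y)$ is the normal space of $\mathcal M$ there.
- For generic $X$, the edge vectors $v_{ij}:=x_i-x_j$ of a forest with at most $r$ edges are linearly independent. Hence no two edges are parallel, and the support of a nonzero stress has minimum degree at least $r+1$.

**LEMMA 2.1.** *Let $Q$ be a symmetric $r\times r$ matrix of variables, and let $(v_f)$ be finitely many nonzero, pairwise nonparallel vectors. The rings*

$$\mathbb C[\mathcal M][\ell]/(\ell_f^2-m_f)\qquad\text{and}\qquad \mathbb C[Q][\ell]/(\ell_f^2-v_f^TQv_f)$$

*are domains. They are free over $\mathbb C[\mathcal M]$ and $\mathbb C[Q]$, respectively, on the squarefree monomials in $\ell$. In particular, $\mathcal D$ is irreducible of dimension $\rho$, and $d(X)$ is a generic point of it for generic $X$.*

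*Proof.* Freeness is clear. By Kummer theory, it remains to check that no nonempty product of distinct radicands is a square in the fraction field. The polynomials $m_f(X)$ are squarefree and pairwise coprime because $r\ge2$. The polynomials $v_f^TQv_f$ are pairwise nonproportional linear forms. □

**2.2. Two solutions share stresses.** A *partner* of $\ell\in\mathcal D$ is a point $\ell'=\ell+ce\in\mathcal D$ with $c\ne0$. Part (b) below adapts Connelly's argument [7].

**PROPOSITION 2.2.** *Let $s\ge1$ and let $\ell$ be a generic point of $\mathcal D$.*

*(a) The point $\ell$ has finitely many partners. Each is generic, and its constant $c$ is algebraic over $\mathbb Q(\ell)$.*

*(b) Let $\ell'$ be a partner. Let $\omega$ be normal to $\mathcal M$ at $\ell\circ\ell$, with $\langle\omega,\ell\rangle=0$. Then the vector with entries*

$$\omega'_f:=\omega_f\,\ell_f/\ell'_f\tag{3}$$

*is normal to $\mathcal M$ at $\ell'\circ\ell'$.*

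*Proof.* The normal vectors of $\mathcal D$ at $\ell$ are the vectors $\omega\circ\ell$ with $\omega$ normal to $\mathcal M$. Since $s\ge1$, some rational polynomial $F$ vanishes on $\mathcal M$ and has nonzero gradient at its generic points. By the freeness in Lemma 2.1, the function $\langle\nabla F(\ell\circ\ell),\ell\rangle$ is not identically zero on $\mathcal D$. Hence $e\notin T_\ell\mathcal D$.

The line $\ell+\mathbb Ce$ therefore meets $\mathcal D$ in a finite set defined over $\mathbb Q(\ell)$. Also, $\mathcal Y:=\overline{\pi(\mathcal D)}$ has dimension $\rho$, and $\pi(\ell')=\pi(\ell)$ is a generic point of it. So $\ell'$ has transcendence degree $\rho$ and is generic. This proves (a).

The map $\pi$ sends both $T_\ell\mathcal D$ and $T_{\ell'}\mathcal D$ onto $T_{\pi(\ell)}\mathcal Y$. Thus $T_{\ell'}\mathcal D\subset T_\ell\mathcal D+\mathbb Ce$. The vector $\omega\circ\ell=\omega'\circ\ell'$ annihilates the right-hand side, which proves (b). □

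**2.3. Proof of Theorem 1.1(i) and (ii).** If $s=0$, the real map $d$ is a submersion at $X$, and (i) follows.

If $s=1$, then $\mathcal M$ is defined by one irreducible form $F$. Its degree $D$ is at least two, because the polynomials $m_f$ are linearly independent. Let $k\le D$ be the order of vanishing of $F$ at $e$. The form $F(\ell\circ\ell)$ is irreducible by Lemma 2.1, has degree $2D$, and also vanishes to order $k$ at $e$.

A generic line with direction $e$ therefore meets $\mathcal D$ in exactly $2D-k\ge2$ distinct points. The line through $d(X)$ is such a line, since $\mathcal Y=e^\perp$. The intersection points are generic, so their entrywise squares lie in the image of $m$. This proves (ii). □

## 3. Two Edges in Series

An edge $f$ is *stressed* if the functional $\omega\mapsto\omega_f$ is nonzero on $S(X)$ for generic $X$. Two stressed edges are *in series* if their functionals are proportional.

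In this section $s\ge2$, the edges $f$ and $g$ are in series, and $H:=G-f-g$. Then

$$s(H)=s-1\ge1,\qquad \rho(H)=\rho-1,\qquad \rho(H+f)=\rho(H+g)=\rho.\tag{4}$$

For a generic $\ell\in\mathcal D$, let $\Bbbk\subset\mathbb C$ be the algebraic closure of the field generated by the coordinates $\ell_H$. Let $C(\ell)\subset\mathbb C^2$ be the smallest variety defined over $\Bbbk$ that contains $(\ell_f,\ell_g)$. By (4), it is an irreducible curve. It describes how these two lengths vary when the others are held fixed.

**LEMMA 3.1.** *The curve $C(\ell)$ is invariant under $(a,b)\mapsto(-a,b)$.*

*Proof.* Identify $K:=\overline{\mathbb Q}(\ell)$ with the function field of $\mathcal D$. Let $\tau$ be the automorphism that changes the sign of $\ell_f$ and fixes the other coordinates. We first show that $\tau$ fixes $K\cap\Bbbk$.

Take a generic $X$. Since $r\ge2$ and no two edges are parallel, there is an invertible complex symmetric matrix $Q=A^TA$ such that $v_h^TQv_h=0$ for $h=f$ and for no other edge. Put $Y:=AX$. Every subgraph has the same stresses, and hence the same rank, at $Y$ as at $X$.

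Choose a set $B$ of $\rho-1$ edges of $H$ that carries no stress. By (4) and the constant rank theorem, $m_B$ and $m_f$ are independent functions near $Y$. There, $m_H$ is a holomorphic function of $m_B$, and $m_g$ is a holomorphic function of $(m_B,m_f)$. Set $m_B=y$ and $\ell_f=t$, and fix branches of the other square roots, none of which vanishes. We obtain an injective holomorphic map $\phi(y,t)$ into $\mathcal D$, defined on a $\rho$-dimensional polydisc centered at $(m_B(Y),0)$. Its image is Zariski dense, its $H$-coordinates depend only on $y$, and

$$\tau\phi(y,t)=\phi(y,-t).$$

Let $z\in K\cap\Bbbk$. The meromorphic function $z\circ\phi$ satisfies a nonzero polynomial equation whose coefficients depend only on $y$. So it does not depend on $t$, and $\tau$ fixes $z$.

The extension $\Bbbk/(K\cap\Bbbk)$ is Galois, so $K$ and $\Bbbk$ are linearly disjoint over their intersection. Hence $\tau$ extends to an automorphism of $K\Bbbk$ that fixes $\Bbbk$. A polynomial over $\Bbbk$ that vanishes at $(\ell_f,\ell_g)$ thus also vanishes at $(-\ell_f,\ell_g)$. □

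**PROPOSITION 3.2.** *If $s\ge2$ and two edges are in series, then a generic point of $\mathcal D$ has no partner.*

*Proof.* Suppose that $\ell'=\ell+ce$ is a partner. Prop. 2.2(a), applied to $H$, gives $c\in\Bbbk$. Since $\ell'$ is generic, its $H$-coordinates have the same algebraic closure $\Bbbk$. Consequently

$$C(\ell')=C(\ell)+(c,c).$$

Apply Lemma 3.1 to both curves. Then $C(\ell)$ is invariant under $a\mapsto-a$ and under $a\mapsto-a-2c$, so it contains $(\ell_f+2jc,\ell_g)$ for every integer $j$. It must be the line $b=\ell_g$. This gives $\ell_g\in\Bbbk$, contrary to $\rho(H+g)>\rho(H)$. □

## 4. No Two Edges in Series

Until Sect. 4.4 we assume that $r\ge3$, that $s=2$, that all edges are stressed, and that no two are in series. Fix a generic $X$ and put $S:=S(X)$. A nonzero element of $S$ has at most one zero entry, so it has at least $\rho+1$ nonzero entries.

**4.1. The linear images of a configuration.** The lengths of the configurations $AX$ are described, with $Q=A^TA$, by the irreducible variety

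$$\mathcal O:=\{(Q,\ell):\ Q=Q^T,\ \ \ell_f^2=v_f^TQv_f\ \text{ for all } f\in E\}.$$

Let $R$ be its coordinate ring, graded by $\deg\ell_f=1$ and $\deg Q=2$. Every sign change of the coordinates $\ell_f$ is an automorphism of $R$ that fixes $\mathbb C[Q]$.

We use two published results. A Noetherian local complete intersection whose localizations at all primes of height at most three are factorial is itself factorial [14, Exp. XI, Cor. 3.14]. A positively graded normal domain of finite type over a field has the same divisor class group as its localization at the homogeneous maximal ideal [10, Cor. 10.3].

**PROPOSITION 4.1.** *The ring $R$ is a unique factorization domain. Nonzero linear forms in $\ell$ are prime, and two of them are associates only if they are proportional.*

*Proof.* Any four edges contain a forest with three edges. Since $r\ge3$, their directions are four distinct points of $\mathbb P^{r-1}$ that are not all collinear. Such points impose independent conditions on quadrics. Thus any four of the matrices $v_fv_f^T$ are linearly independent.

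The variety $\mathcal O$ is a complete intersection and is finite over the space of matrices $Q$. By the Jacobian criterion, a point is singular only if the matrices $v_fv_f^T$ with $\ell_f=0$ are dependent. At such a point, $Q$ satisfies four independent equations $v_f^TQv_f=0$. So the singular locus has codimension at least four.

It follows that $R$ is normal, and the two quoted results show that it is factorial. Elements of degree one are irreducible, the units are the nonzero constants, and the $\ell_f$ are linearly independent by Lemma 2.1. □

**4.2. Regular stresses.** Let $\mathcal N\subset\mathbb C^E\times\mathbb C^E$ be the conormal variety of $\mathcal M$. It is the closure of the set of pairs $(m,\omega)$ in which $m$ is a smooth point and $\omega$ is normal at $m$. Let $\mathcal M^*$ be the closure of its second projection. Both varieties are irreducible. By the biduality theorem [11, Chap. 1], $\mathcal N$ is also the conormal variety of $\mathcal M^*$. In particular, $\mathcal N$ is smooth at $(m,\omega)$ whenever $\mathcal M^*$ is smooth at $\omega$.

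With $u_1,\dots,u_n$ the standard basis of $\mathbb C^n$, put

$$\Omega(\omega):=\sum_{ij\in E}\omega_{ij}(u_i-u_j)(u_i-u_j)^T.$$

Call $\omega\in\mathcal M^*$ *regular* if it is a smooth point and $\Omega(\omega)$ has the largest rank attained on $\mathcal M^*$. Regular points form a dense open cone. Since $m(X)$ is generic, the plane $S$ meets this cone. Hence the nonregular elements of $S$ lie on finitely many lines through the origin.

**LEMMA 4.2.** *Let $\omega^0\in S$ be regular and let $f\in E$. There are polynomials $\alpha,\beta$ in the coordinates other than $\omega_f$ such that $\beta(\omega^0)\ne0$ and $\alpha+\beta\omega_f=0$ on $\mathcal M^*$.*

*Proof.* Write $f=ij$ and $u=u_i-u_j$, and let $k$ be the rank of $\Omega(\omega^0)$. By (2), the kernel of this matrix contains the $r$ coordinate vectors of $X$. Since $x_i\ne x_j$, the vector $u$ is not in its range. Therefore $\Omega(\omega^0)+uu^T$ has rank $k+1$.

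Choose a nonzero minor of order $k+1$ of this matrix. The corresponding minor of $\Omega(\omega)$ vanishes on $\mathcal M^*$. It has the form $\alpha+\beta\omega_f$ because $uu^T$ has rank one. Adding one to $\omega^0_f$ makes it nonzero, so $\beta(\omega^0)\ne0$. □

**4.3. The two constants cannot collide.**

**PROPOSITION 4.3.** *Under the assumptions of this section, a generic point of $\mathcal D$ has no partner.*

*Proof.* Suppose that one generic point has a partner. Then all of them do. The point $(I,d(X))$ belongs to $\mathcal O$, so $\ell$ is generic in $\mathcal D$ for all $(Q,\ell)$ outside countably many proper subvarieties of $\mathcal O$. Hence the closure of

$$\{(Q,\ell,c)\in\mathcal O\times\mathbb C:\ c\ne0,\ \ \ell+ce\in\mathcal D\}$$

has an irreducible component $\Gamma$ that dominates $\mathcal O$. By Prop. 2.2(a), $\Gamma$ is a hypersurface in $\mathcal O\times\mathbb C$. It is invariant under $(Q,\ell,c)\mapsto(t^2Q,t\ell,tc)$.

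By Prop. 4.1, the ideal of $\Gamma$ is generated by a homogeneous prime $P\in R[c]$, where $\deg c=1$. This prime is not an associate of $c$. Thus $P_0:=P|_{c=0}$ is a nonzero homogeneous element of positive degree, and it has a prime factor $z\in R$. The points $(Q,\ell,0)$ with $z=0$ all lie in $\Gamma$. We show that no such prime can exist.

*Step 1: $z$ is not an associate of $\langle\omega,\ell\rangle$ for any nonzero $\omega\in S$.*

Suppose that it is, and choose an edge $g$ with $\omega_g\ne0$. The graph $G-g$ has $\rho+1$ edges and rank $\rho$. Its stresses are the multiples of one vector $\chi\in S$. Since $\chi_g=0$, this vector is not proportional to $\omega$. The squared lengths of $G-g$ satisfy one irreducible homogeneous equation $F=0$, and

$$\deg F\le2^{\rho-1}.\tag{5}$$

To see (5), restrict $m$ to a general linear space of configurations of dimension $\rho$. This parametrizes a dense subset of the hypersurface $F=0$ by quadrics on $\mathbb P^{\rho-1}$. A general line in $\mathbb P^\rho$ pulls back to an intersection of $\rho-1$ quadrics, which has at most $2^{\rho-1}$ isolated points by Bézout's theorem.

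For invertible $A$, the vector $\nabla F(m(AX))$ is a stress of $G-g$. Hence

$$\nabla F(\ell\circ\ell)=h(Q)\,\chi\quad\text{on }\mathcal O$$

for a polynomial $h$. It is nonzero because $X$ is generic. By (5), its degree in $R$ is at most $2^\rho-2$.

The element $F\big((\ell+ce)\circ(\ell+ce)\big)$ of $R[c]$ vanishes on $\Gamma$ and on $c=0$, so it is divisible by $cP$. Its coefficient of $c$ is $2h\langle\chi,\ell\rangle$. Thus $P_0$ divides $h\langle\chi,\ell\rangle$, and therefore $\langle\omega,\ell\rangle$ divides $h$.

Sign changes fix $h$. They turn $\langle\omega,\ell\rangle$ into at least $2^\rho$ pairwise nonassociate primes, since $\omega$ has at least $\rho+1$ nonzero entries. All these primes divide $h$, which contradicts its degree.

*Step 2: approaching the locus $z=0$.*

Fix a nonzero $\psi\in S$. By Step 1 and Prop. 4.1, there is a point $(Q^0,\ell^0)\in\mathcal O$ with $z=0$ at which

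- $\langle\psi,\ell^0\rangle\ne0$;
- $\langle\omega,\ell^0\rangle\ne0$ for every nonzero nonregular $\omega\in S$;
- at most one coordinate of $\ell^0$ is zero.

Indeed, we need only avoid the zeros of finitely many primes that are not associates of $z$. The line $\{\omega\in S:\langle\omega,\ell^0\rangle=0\}$ is then spanned by a regular stress $\omega^0$.

By Baire's theorem, the points of $\Gamma$ with $c\ne0$, $\det Q\ne0$ and $\ell$ generic are dense in the Euclidean topology. Take a sequence of such points $(Q,\ell,c)$ converging to $(Q^0,\ell^0,0)$. Along it, put

$$\ell':=\ell+ce,\qquad m:=\ell\circ\ell,\qquad m':=\ell'\circ\ell',\qquad \omega:=\omega^0-\frac{\langle\omega^0,\ell\rangle}{\langle\psi,\ell\rangle}\,\psi.$$

The point $m$ is smooth on $\mathcal M$ with normal space $S$. We have $\langle\omega,\ell\rangle=0$ and $\omega\to\omega^0$. Define $\omega'$ by (3). By Prop. 2.2, both $(m,\omega)$ and $(m',\omega')$ lie in $\mathcal N$. Moreover,

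$$m'-m=2c\,\ell+c^2e,\qquad \omega'-\omega=O(|c|).\tag{6}$$

The second estimate follows from (3) in every coordinate where $\ell^0$ is nonzero. If $\ell^0_f=0$, use Lemma 4.2. It expresses $\omega_f$ and $\omega'_f$ as one and the same function $-\alpha/\beta$ of the other coordinates, and this function is holomorphic near their limit. So the estimate holds in coordinate $f$ as well.

*Step 3: the contradiction.*

Both sequences in $\mathcal N$ converge to $(\ell^0\circ\ell^0,\omega^0)$. This is a smooth point of $\mathcal N$ because $\omega^0$ is regular. Consider the function

$$\lambda(\tilde m,\tilde\omega):=\langle\psi,\tilde m\rangle$$

on $\mathcal N$. Its differential vanishes at each $(m,\omega)$, since the first projection sends tangent vectors into $T_m\mathcal M=S^\perp$. Taylor's formula in a fixed chart, together with (6), gives $\langle\psi,m'-m\rangle=O(|c|^2)$.

On the other hand, (6) gives $\langle\psi,m'-m\rangle/c\to2\langle\psi,\ell^0\rangle\ne0$. This is a contradiction. □

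**4.4. Proof of Theorem 1.1(iii).** Let $r\ge2$, and let $G$ be any graph with $s\ge2$. An algebraically feasible constant other than $c_*$ gives a partner of $d(X)$. We show that no partner exists.

A partner restricts to a partner on each subgraph. Deleting a stressed edge lowers $s$ by one, and deleting an unstressed edge leaves $s$ unchanged. We may therefore assume that $s=2$, that every edge is stressed, and that there are no isolated vertices.

If two edges are in series, Prop. 3.2 applies. This always happens for $r=2$. In that case $|E|\le2n-1$, so some vertex has degree three, and (2) determines the three stress entries at that vertex up to a common factor. If no two edges are in series, then $r\ge3$ and Prop. 4.3 applies.

Now return to the original graph. The map $\pi:\mathcal D\to\mathcal Y$ is defined over $\mathbb Q$ and is generically injective, so it is birational over $\mathbb Q$. For a fixed edge $f$ there are thus polynomials $a,b$ over $\mathbb Q$ such that

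$$b(\pi\ell)\,\ell_f=a(\pi\ell)\qquad\text{for all }\ell\in\mathcal D,\tag{7}$$

with $b(\pi\ell)\ne0$ at generic points. Since $\pi\hat d=\pi d(X)$, we obtain

$$c_*=\frac{a(\pi\hat d)}{b(\pi\hat d)}-\hat d_f.\qquad\square$$

## 5. Application to MDS with Missing Values

We use Hendrickson's theorem [15]: a globally rigid graph on at least $r+2$ vertices is rigid and remains so after deletion of any edge. Such a graph has $\rho=N$, and all its edges are stressed.

**5.1. Real ambiguity with one redundant entry.** The second solution in Theorem 1.1(ii) need not be feasible. The next result gives a class of graphs for which it can be.

**PROPOSITION 5.1.** *Let $G\ne K_{r+2}$ be globally rigid, with $N+1$ edges and a vertex $i$ of degree $r+1$. Then some generic configuration has two feasible constants.*

*Proof.* No proper subgraph of $G$ has a nonzero generic stress, whereas $K_{r+2}$ has one. So $i$ has two nonadjacent neighbors $j$ and $k$. The graph $H:=G-i$ has $N-r$ edges and no stress, and is therefore rigid.

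Take any real configuration of $H$ that is in general position and has no stress, and put $x_i:=x_j$. The graph $G-ij$ then has $N$ edges, a vector $\delta^0$ of positive lengths, and no stress. By the inverse function theorem, each $\delta$ near $\delta^0$ is realized by a configuration $Y(\delta)$ that depends smoothly on $\delta$ and equals the given one at $\delta^0$. Put $w(\delta):=y_i-y_j$, and let a dot denote the derivative at $\delta^0$ in the direction $e$.

Let $\omega$ be the stress of $H+jk$, which has $\omega_{jk}\ne0$, and let $\nu:=(x_j-x_k)/d_{jk}$. The identities $\dot d_{ik}=1$ and $\sum\omega_{ab}d_{ab}\dot d_{ab}=0$ give

$$\nu^T\dot w=1-\dot d_{jk}=1+\frac{\sum_{ab\in H}\omega_{ab}d_{ab}}{\omega_{jk}d_{jk}}.\tag{8}$$

We claim that the configuration can be chosen so that $\|\dot w\|>1$. Start from a generic one. Choose an affine function $\alpha$ that vanishes at $x_j$ and $x_k$, but at no other vertex of $H$ and not at the origin. For invertible real $A$ and small $t>0$, apply the projective map

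$$x\mapsto Ax/(\alpha(x)+t).$$

It preserves general position. With $\alpha_a:=\alpha(x_a)$, substitution in (2) shows that it transforms stresses bijectively by $\omega_{ab}\mapsto(\alpha_a+t)(\alpha_b+t)\omega_{ab}$. As $t\to0$, the denominator in (8) tends to zero, while the numerator tends to

$$\sum_{ab\in H}\pm\,\omega_{ab}\|Ap_{ab}\|,\qquad p_{ab}:=\alpha_bx_a-\alpha_ax_b,\tag{9}$$

with signs independent of $A$.

The vectors $p_{ab}$ are nonzero. Two of them are parallel exactly when the corresponding edge lines meet the hyperplane $\alpha=0$ in the same projective point. The support of $\omega$ has minimum degree at least three, so it contains an edge $ab$ disjoint from $\{j,k\}$. No other edge line meets the line $ab$ on that hyperplane. For $r\ge3$, this is because generic edge lines meet only at common vertices. For $r=2$, it is because three generic edge lines are concurrent only at a common vertex.

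By Lemma 2.1, the functions $A\mapsto\|Ap\|$ for pairwise nonparallel vectors $p$ are linearly independent. Hence (9) is nonzero for some invertible $A$, and the claim follows.

For this configuration and a small fixed $\varepsilon>0$, the function

$$c\mapsto\|w(\delta^0+ce)\|-c$$

vanishes at $0$ and is positive at $\pm\varepsilon$. By the intermediate value theorem, there is a nonempty open set of data $(\delta,\delta_{ij})\in\mathbb R^{N+1}$ for which

$$\|w(\delta+ce)\|=\delta_{ij}+c$$

has a negative and a positive solution. Both are feasible constants for $G$.

Choose data in this set with algebraically independent entries. The lengths of either solution then have transcendence degree $N$. After normalizing that solution by an isometry so that it has $N$ free coordinates, these coordinates are algebraically independent. A generic isometry now turns it into a generic configuration. □

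Repeated 1-extensions of $K_{r+2}$ are globally rigid [7] and satisfy the hypotheses of Prop. 5.1. So for every $r\ge2$ and $n\ge r+3$, the count $N+2$ in Theorems 1.1 and 1.2 cannot be lowered, even for real solutions.

**5.2. Proof of Theorem 1.2.** An identifying graph is globally rigid by definition, and Hendrickson's theorem gives $|E|\ge N+1$. If $|E|\ge N+2$, Theorem 1.1(iii) forces $c=0$, and global rigidity then determines the points. This proves (i).

The graph $K_{r+2}$ is identifying by Sect. 1.1. Part (ii) therefore follows from (i) and Prop. 5.1.

Let $r=2$. A globally rigid graph with $N+1=2n-2$ edges has a vertex of degree three, so (i) and (ii) cover all graphs. A graph on at least four vertices is globally rigid in the plane exactly when it is 3-connected and remains rigid after deletion of any edge [7, 15, 16]. This proves (iii). □

**5.3. Outliers, noise and standard designs.** The sensitivity of the least constant to a single wrong entry was a main motivation of [20]. The true constant is much better determined.

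**COROLLARY 5.2.** *Let $r\ge2$, let $X$ be generic, and let $Y$ be any configuration in $\mathbb R^r$.*

*(a) Suppose that $s\ge2t+2$. If a table differs from each of $d(X)-c_*e$ and $d(Y)-ce$ in at most $t$ entries, then $c=c_*$.*

*(b) Suppose that $s\ge2$. There are $\varepsilon,L>0$, depending on $G$ and $X$, with the following property. If $\hat d=d(X)-c_*e+\xi$ with $\|\xi\|\le\varepsilon$, and $\|d(Y)-\hat d-ce\|\le\|\xi\|$, then $|c-c_*|\le L\|\xi\|$.*

*Proof.* For (a), delete the at most $2t$ entries involved and apply Theorem 1.1(iii).

For (b), we have $\|\pi d(Y)-\pi d(X)\|\le2\|\xi\|$. Identity (7) holds on all of $\mathcal D$, and $a/b$ is Lipschitz near $\pi d(X)$. Hence $d_f(Y)-d_f(X)=O(\|\xi\|)$. This difference is within $2\|\xi\|$ of $c-c_*$. □

Part (b) applies to every global minimizer of the least squares problem in $(Y,c)$, the approach to ACP taken by Cooper [8].

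Known results on global rigidity now transfer to ACP. Every $r(r+1)$-connected graph is globally rigid [24] and has at least $N+2$ edges, so it is identifying. For fixed $r$, reveal the entries in random order. With high probability the pattern becomes globally rigid when its minimum degree reaches $r+1$ [17]. It then has order $n\log n$ edges, so it becomes identifying at the same moment.

Finally, for generic points an identifying pattern determines the full distance matrix. By [20, Cor. 5.2], it therefore determines the LLE output of the true points.

## 6. Conclusion

For generic points in dimension at least two, a single integer decides whether the additive constant is algebraically determined. Two redundant observations are necessary and sufficient, wherever they lie. Once $N+2$ entries are observed, an unknown constant puts no further demand on the pattern beyond global rigidity.

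Three questions remain open. First, for $r\ge3$ we have not decided real uniqueness for globally rigid graphs with exactly $N+1$ edges and minimum degree at least $r+2$. We expect that none of them is identifying. Second, our results concern identifiability, and the proof gives no efficient way to evaluate the rational function in (7). Third, the collision argument uses a single unknown constant, so the models of [9, 22] with several constants need a further idea.

## REFERENCES

[1] L. ASIMOW AND B. ROTH, *The rigidity of graphs*, Trans. Amer. Math. Soc. 245 (1978), pp. 279–289.

[2] K. BATSTONE, G. FLOOD, T. BELEYUR, V. LARSSON, H.R. GOERLITZ, M. OSKARSSON AND K. ÅSTRÖM, *Robust self-calibration of constant offset time-difference-of-arrival*, Proc. IEEE ICASSP, 2019.

[3] E.D. BOLKER AND B. ROTH, *When is a bipartite graph a rigid framework?*, Pacific J. Math. 90 (1980), pp. 27–44.

[4] M. BOUTIN AND G. KEMPER, *Global positioning: the uniqueness question and a new solution method*, Adv. Appl. Math. 160 (2024).

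[5] F. CAILLIEZ, *The analytical solution of the additive constant problem*, Psychometrika 48 (1983), pp. 305–308.

[6] A. CALABRI AND C. CILIBERTO, *On special projections of varieties: epitome to a theorem of Beniamino Segre*, Adv. Geom. 1 (2001), pp. 97–106.

[7] R. CONNELLY, *Generic global rigidity*, Discrete Comput. Geom. 33 (2005), pp. 549–563.

[8] L.G. COOPER, *A new solution to the additive constant problem in metric multidimensional scaling*, Psychometrika 37 (1972), pp. 311–322.

[9] C. CROS, P.-O. AMBLARD, C. PRIEUR AND J.-F. DA ROCHA, *Pseudorange rigidity and solvability of cooperative GNSS positioning*, IEEE Trans. Control Netw. Syst., 2024.

[10] R.M. FOSSUM, *The Divisor Class Group of a Krull Domain*, Springer, 1973.

[11] I.M. GELFAND, M.M. KAPRANOV AND A.V. ZELEVINSKY, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser, 1994.

[12] I. GKIOULEKAS, S.J. GORTLER, L. THERAN AND T. ZICKLER, *Determining generic point configurations from unlabeled path or loop lengths*, arXiv:1709.03936.

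[13] S.J. GORTLER, A.D. HEALY AND D.P. THURSTON, *Characterizing generic global rigidity*, Amer. J. Math. 132 (2010), pp. 897–939.

[14] A. GROTHENDIECK, *Cohomologie locale des faisceaux cohérents et théorèmes de Lefschetz locaux et globaux (SGA 2)*, North-Holland, 1968.

[15] B. HENDRICKSON, *Conditions for unique graph realizations*, SIAM J. Comput. 21 (1992), pp. 65–84.

[16] B. JACKSON AND T. JORDÁN, *Connected rigidity matroids and unique realizations of graphs*, J. Combin. Theory Ser. B 94 (2005), pp. 1–29.

[17] A. LEW, E. NEVO, Y. PELED AND O.E. RAZ, *Sharp threshold for rigidity of random graphs*, Bull. Lond. Math. Soc. 55 (2023), pp. 490–501.

[18] J.C. LINGOES, *Some boundary conditions for a monotone analysis of symmetric matrices*, Psychometrika 36 (1971), pp. 195–203.

[19] S.J. MESSICK AND R.P. ABELSON, *The additive constant problem in multidimensional scaling*, Psychometrika 21 (1956), pp. 1–15.

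[20] H.-D. QI, *A convex matrix optimization for the additive constant problem in multidimensional scaling with application to LLE*, manuscript, University of Southampton, October 2015.

[21] I.J. SCHOENBERG, *Metric spaces and positive definite functions*, Trans. Amer. Math. Soc. 44 (1938), pp. 522–536.

[22] B. SCHULZE, H. SEROCOLD AND L. THERAN, *Frameworks with coordinated edge motions*, SIAM J. Discrete Math. 36 (2022).

[23] W.S. TORGERSON, *Multidimensional scaling: I. Theory and method*, Psychometrika 17 (1952), pp. 401–419.

[24] S. VILLÁNYI, *Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$*, arXiv:2312.02028.
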